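# A Characterization of the Spatial Domains on Which the Gneiting and Modified Gneiting Classes Are Both Valid

Claude

*Autonomous unpublished manuscript*

## Abstract

Space-time covariances of Gneiting type, in which time rescales the spatial distance, have been extended beyond Euclidean space one geometry at a time. We determine when such an extension is possible. Let $\theta$ be a distance of negative type, or any variogram, on an arbitrary set. Consider the kernels $\psi^{-\delta}g(\theta/\psi^{\beta})$, where $g$ is bounded and completely monotone, $\psi$ is positive and conditionally negative definite, and $-1\le\beta\le1$. We prove that one finite exponent $\delta$ makes all these kernels positive definite if and only if two purely spatial bivariate exponential models, with a fixed ratio of unequal ranges and a fixed nonzero correlation, are valid at every scale. The least exponent lies between $D$ and $CD^2\log(2D)$, where $C$ is an absolute constant and $D$ is the least number for which $(D\pm s\theta)e^{-s\theta}$ are covariances for all $s>0$. Both bounds are optimal, apart from constants and the logarithm. The same condition forces the existence of compactly supported covariances that depend only on $\theta$. It also yields matrix-valued Gneiting models with different ranges, under a diagonal dominance condition, and it holds on every finite-dimensional sphere.

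## 1 Introduction

Environmental variables are recorded over time on the globe, along rivers, and on other domains whose natural distance is not Euclidean. A Gaussian model for such data needs a positive definite function of that distance and of the temporal lag. In Euclidean space a standard choice is the class of Gneiting (2002), characterized by Zastavnyi and Porcu (2011). It divides the distance by a function of time, and compensates with a power of that function whose exponent grows with the spatial dimension. Its proof uses the Fourier transform in space.

Several substitutes have been developed for other domains.

- **Exchanging space and time.** The Fourier transform can then be taken in time. Porcu, Bevilacqua and Genton (2016) did this on spheres, and Menegatto, Oliveira and Porcu (2020) on general spaces.
- **Multiplying the distance by the temporal function.** This is the modified Gneiting class of Porcu, Bevilacqua and Genton (2016). Alegría, Porcu, Furrer and Mateu (2017) proposed its multivariate version on spheres of dimension at most seven. It rests on the validity of the truncated powers of Askey (1973), which on spheres is a delicate problem about special functions (Xu, 2018).
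- **Restricting the generator.** White and Porcu (2019) use Stieltjes functions on spheres, and Menegatto (2020) uses generalized Stieltjes functions on metric spaces. Neither family contains the exponential.
- **Embedding the domain in a finite-dimensional space.** Anderes, Møller and Rasmussen (2020) and Porcu, White and Genton (2023) treat trees in this way. Alegría (2026) changes the metric of the tree to obtain a Euclidean embedding.

These works leave a basic question open. Which property of a domain allows time to rescale its distance, for all completely monotone generators, and what replaces the dimension in the exponent?

We answer this question for the Gneiting and modified Gneiting classes taken together. The answer is suggested by Model C of Alegría et al. (2017), whose spatial margin is a bivariate exponential covariance with cross range equal to the larger of two marginal ranges. Consider that model and its mirror image, whose cross range is the smaller one. We show that the two classes are valid with a finite exponent exactly when these two bivariate models are valid at all scales. We also determine the least exponent up to a polynomial loss. The domain needs no group of motions, measure or smooth structure.

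The main step is a bound for exponential kernels with complex ranges. In heat kernel theory, complex-time bounds are a familiar route to truncated powers (Carron, Coulhon and Ouhabaz, 2002). There the spectral theorem supplies an initial bound in the whole half-plane. No such bound is available here, and we obtain one by localizing quadratic forms. The localization uses Gaussian observations of increasing precision, an idea related to the stochastic localization of Eldan (2013).

Section 2 sets out the models. Section 3 states the results, and Section 4 gives examples, including those that show sharpness. Section 5 discusses what remains open. The proofs of the theorems are in the Appendices.

## 2 Fundamentals of Gneiting Kernels on General Domains

For a kernel $K$ on a set $X$ and finitely supported functions $\mu,\mu':X\to\mathbb C$, write
$$K[\mu,\mu']=\sum_{x,y}K(x,y)\mu(x)\overline{\mu'(y)},\qquad K[\mu]=K[\mu,\mu].$$
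A real symmetric kernel is *positive definite*, or *valid*, if $K[\mu]\ge0$ for all $\mu$. We write $K\preceq K'$ if $K'-K$ is valid. A real symmetric kernel $\psi$ is *conditionally negative definite* if $\psi[\mu]\le0$ whenever $\sum_x\mu(x)=0$. Products and functions of kernels are taken pointwise. The letter $C$ denotes absolute constants, which may change from line to line.

Throughout, $\theta$ is a *variogram* on $X$: a conditionally negative definite kernel that vanishes on the diagonal and is not identically zero. Examples are the Euclidean distance, the great circle distance and the path distance on a tree. We put
$$K_z=e^{-z\theta}\quad(z\in\mathbb C),\qquad \kappa(s,s')=\max\{s/s',\,s'/s\}\quad(s,s'>0).$$

**Gneiting classes.** Let $T$ be a set and $\psi:T\times T\to(0,\infty)$ a conditionally negative definite kernel. Let $g$ be continuous on $[0,\infty)$ and completely monotone, hence bounded. For $-1\le\beta\le1$ and $\delta\ge0$, define
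$$G\big((x,t),(y,t')\big)=\frac1{\psi(t,t')^{\delta}}\;g\!\left(\frac{\theta(x,y)}{\psi(t,t')^{\beta}}\right).\tag{2.1}$$
Positive $\beta$ gives the Gneiting class, and negative $\beta$ gives the modified class. By Pólya's criterion, $\psi(t,t')=f(|t-t'|)$ is allowed for any positive, increasing and concave $f$. The choice $T=\mathbb R\times\{1,\dots,m\}$ gives $m$-variate models, such as those built from latent dimensions (Apanasovich and Genton, 2010) or pseudo-variograms (Dörr and Schlather, 2021).

The *Gneiting exponent* $\delta^*=\delta^*(X,\theta)$ is the infimum of the $\delta$ for which (2.1) is valid on $X\times T$ for all $T$, $\psi$, $g$ and $\beta$. It is $\infty$ if there is no such $\delta$.

**Bivariate exponential models.** These are the kernels
$$\begin{pmatrix}e^{-\theta/c_{11}}&\rho\,e^{-\theta/c_{12}}\\ \rho\,e^{-\theta/c_{12}}&e^{-\theta/c_{22}}\end{pmatrix}\tag{2.2}$$
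on $X\times\{1,2\}$. In Euclidean space they are special cases of the model of Gneiting, Kleiber and Schlather (2010).

**The range index.** Let $D=D(X,\theta)$ be the least number such that both kernels $(D\pm s\theta)e^{-s\theta}$ are valid for every $s>0$, and let $D=\infty$ if there is none. For $F(s)=K_s[\mu]$, this condition reads $|sF'(s)|\le DF(s)$. It is therefore equivalent to
$$K_{s'}\preceq\kappa(s,s')^{D}K_s,\qquad s,s'>0.\tag{2.3}$$
Taking $\mu$ to be a difference of two point masses and letting $s\to0$ shows that $D\ge1$.

## 3 Validity of Covariance Functions of Gneiting Type

### 3.1 The Characterization

**Theorem 3.1.** *For a variogram $\theta$ on any set $X$, the following are equivalent.*

1. *The Gneiting exponent $\delta^*$ is finite.*
2. *There is a $\delta$ such that (2.1) is valid on $X\times\mathbb R$ for $\psi(t,t')=1+|t-t'|$, for $\beta=\pm1$, and for $g(r)=e^{-sr}$ with any $s>0$.*
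3. *There are $\lambda>1$ and $\rho\ne0$ such that, for every $c>0$, the model (2.2) with $c_{11}=c$ and $c_{22}=\lambda c$ is valid both for $c_{12}=c_{11}$ and for $c_{12}=c_{22}$.*
4. *The range index $D$ is finite.*
5. *There is an integer $n\ge3$ such that $(1-s\theta)_+^{n}$ is valid for every $s>0$, and $\varphi(\sqrt\theta)$ is valid whenever $\varphi(|h|)$ is a continuous covariance function on $\mathbb R^n$.*

*When these conditions hold,*
$$D\le\delta^*\le CD^2\log(2D).\tag{3.1}$$

Thus a condition on two variables, with no time coordinate, governs the models with any number of variables and any temporal kernel $\psi$. The proof is in Appendix D. It depends on the next estimate, which is proved in Appendix B.

**Theorem 3.2.** *Suppose that, for some integer $L\ge1$,*
$$K_{s'}\preceq\{2\kappa(s,s')\}^{L}K_s,\qquad s,s'>0.\tag{3.2}$$
*Then, for every finitely supported $\mu$ and every $z$ with $\operatorname{Re}z>0$,*
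$$|K_z[\mu]|\le\left(\frac{C|z|}{\operatorname{Re}z}\right)^{6L}K_{|z|}[\mu].$$

### 3.2 Compact Supports and Hole Effects

For $\nu>0$ and $r\ge0$, define
$$\mathcal A_\nu(r)=\Big(1-\frac r\nu\Big)_+^{\nu},\qquad \mathcal B_\nu(r)=\sum_{p\ge0}\frac{\Gamma(\nu+1)(-\nu r)^p}{p!\,\Gamma(\nu+1+p)}=\frac{\Gamma(\nu+1)J_\nu(2\sqrt{\nu r})}{(\nu r)^{\nu/2}}.$$
The first function has compact support, and the second changes sign infinitely often.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Suppose that $D<\infty$ and $\nu\ge C_0D^2\log(2D)$, and put $\varepsilon=44D/\sqrt\nu$. Then $\varepsilon\le1/2$ and, for $W=\mathcal A_\nu$ and for $W=\mathcal B_\nu$,*
$$(1-\varepsilon)K_s\preceq W(s\theta)\preceq(1+\varepsilon)K_s,\qquad s>0.$$

The proof is in Appendix C. As a consequence, suppose that the true covariance is $K_s$ and that kriging is carried out with the compactly supported $\mathcal A_\nu(s\theta)$. For every set of sites, the mean squared error is then at most $(1+\varepsilon)/(1-\varepsilon)$ times the optimal one.

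### 3.3 Multivariate Gneiting Classes with Different Ranges

**Theorem 3.4.** *Suppose that $D<\infty$, let $\nu$ and $\varepsilon$ be as in Theorem 3.3, and let $\delta\ge\nu+1$. Let $\sigma_i>0$, $c_{ij}=c_{ji}>0$ and $\rho_{ij}=\rho_{ji}\in\mathbb R$, with $\rho_{ii}=1$, satisfy*
$$\sum_{j\ne i}|\rho_{ij}|\,\kappa(c_{ii},c_{ij})^{D}\le\frac{1-\varepsilon}{1+\varepsilon},\qquad i=1,\dots,m.\tag{3.3}$$
*Then, for all $\psi$, $g$ and $\beta$ as in (2.1), the kernels*
$$G_{ij}=\frac{\sigma_i\sigma_j\rho_{ij}}{\psi^{\delta}}\;g\!\left(\frac{\theta}{c_{ij}\psi^{\beta}}\right),\qquad i,j=1,\dots,m,$$
*form a matrix-valued covariance on $X\times T$.*

The proof is in Appendix D. Conditions of this diagonal dominance type go back to Daley, Porcu and Bevilacqua (2015).

Theorem 3.1 of Alegría et al. (2017) concerns $\beta=-1$ on spheres and uses the one-sided ratio $c_{ii}/c_{ij}$. As stated, that condition is not sufficient. It allows $m=2$, $\rho_{12}=1$ and $c_{11}=c_{22}<c_{12}$. But $\rho_{12}=1$ makes the two standardized fields equal, which forces $c_{12}=c_{11}$ unless $g$ is constant. The two-sided ratio in (3.3) excludes this case.

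## 4 Examples: Spheres, Euclidean Variograms and Trees

By (2.3), the index does not increase when $\theta$ is restricted to a subset or composed with a deformation of the domain. The Schur product theorem gives $D(\theta_1+\theta_2)\le D(\theta_1)+D(\theta_2)$. The examples below can therefore be combined freely.

### 4.1 Spheres

For the great circle distance,
$$d\le D(\mathbb S^d)\le d+2.$$
So Theorems 3.3 and 3.4 apply in every finite dimension, while $\delta^*=\infty$ on the Hilbert sphere.

To see the upper bound, let $d=2k+1$ and let $P_n$ be the Gegenbauer polynomial of $\mathbb S^d$ with $P_n(1)=1$. Up to positive factors, the Schoenberg coefficients of $K_s$ are
$$b_n(s)=\int_0^\pi e^{-s\theta}P_n(\cos\theta)\sin^{2k}\theta\,d\theta=\frac{(2k)!\;s\,\{1-(-1)^ne^{-\pi s}\}}{\prod_{j=0}^k\{s^2+(n+2j)^2\}}.$$
Formulas of this kind are known; see Lantuéjoul, Freulon and Renard (2019) for $\mathbb S^2$. Here $P_n(\cos\theta)\sin^{2k}\theta$ is, by parity and orthogonality, a combination of $\cos((n+2j)\theta)$ for $0\le j\le k$. This gives the formula up to a polynomial factor, which is fixed by $b_n(s)\sim(2k)!\,s^{-2k-1}$ as $s\to\infty$.

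The formula shows that $-(d+1)\le sb_n'(s)/b_n(s)\le2$. By Schoenberg (1942), $D\le d+1$ for odd $d$, and even $d$ follows by restriction. The lower bound holds because the coefficient of degree zero decays like $s^{-d}$.

### 4.2 Euclidean Variograms without a Closed Form

On $\mathbb R^d$, let
$$\theta(x,y)=\int\{1-\cos\langle x-y,\omega\rangle\}f(\omega)\,d\omega,$$
where $f$ is even and measurable, $0<\alpha<2$, and $f(\omega)|\omega|^{d+\alpha}$ lies between two positive constants. The spectral density of $K_s$ is the transition density of a stable-like process. By Chen and Kumagai (2003, 2008), it is comparable to $\min\{s^{-d/\alpha},\,s|\omega|^{-d-\alpha}\}$, uniformly in $s>0$ and $\omega$.

Hence $K_s$ and $K_{2s}$ dominate each other up to a constant. This is condition 3 of Theorem 3.1, by (D.1) below. All our conclusions apply, although $f$ need not be isotropic, homogeneous or continuous.

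### 4.3 Sharpness

**The lower bound in (3.1).** For the $\ell_1$ distance on $\mathbb R^d$, the spectral density of $K_s$ is proportional to $\prod_is/(s^2+\omega_i^2)$, so $D=d$. For exponential $g$, the kernel (2.1) factorizes over the coordinates. Thus $\delta^*\le d\,\delta^*(\mathbb R)\le CD$.

**The upper bound in (3.1).** Let $X$ be a metric tree with finitely many bounded edges, and let $\theta$ be the path distance. Put $\Lambda=\sup_{x,r}|B(x,r)|/r$, where $|B(x,r)|$ is the total length of the ball.

**Proposition 4.1.** *On such a tree, $D\le1+\sqrt{2\Lambda}$ and $\delta^*\ge\Lambda/(4e)$.*

*Proof.* Choose any root $c$ and take derivatives away from it. The Gaussian field with covariance $K_s$ is an Ornstein–Uhlenbeck process along each branch. Its reproducing kernel Hilbert space consists of the continuous functions with square integrable derivative, with norm
$$|f|_s^2=f(c)^2+\frac1{2s}\int(f'+sf)^2 .$$
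The integral operator with kernel $K_s$ has norm at most $\sup_x\int e^{-s\theta(x,y)}dy\le\Lambda/s$. Hence $\int f^2\le(\Lambda/s)|f|_s^2$, and
$$\big|s\,\partial_s|f|_s^2\big|=\Big|\int(f'+sf)f-\frac1{2s}\int(f'+sf)^2\Big|\le(1+\sqrt{2\Lambda})\,|f|_s^2 .$$
By fact (F4) of Appendix A, this gives (2.3) with exponent $1+\sqrt{2\Lambda}$.

Now let $\delta$ be an admissible exponent. Take $T=\{1,2\}$, $\psi(1,1)=1+a$, $\psi(2,2)=1-a$ and $\psi(1,2)=1$, with $0<a<1$. Take $\beta=-1$ and $g(r)=e^{-sr}$, and put $f=K_s(\cdot,c)$. The Cauchy–Schwarz inequality for (2.1) gives
$$\Big|\sum_x\mu(x)f(x)\Big|^2\le(1-a^2)^{-\delta}K_{s(1+a)}[\mu].$$
Therefore
$$1+\frac{sa^2}{2(1+a)}\int e^{-2s\theta(c,x)}dx=|f|^2_{s(1+a)}\le(1-a^2)^{-\delta}.$$
Let $a\to0$ and take $s=1/(2r)$. This yields $\delta\ge|B(c,r)|/(4er)$. ∎

So $\delta^*\ge(D-1)^2/(8e)$ on these trees. A star with $n\ge2$ equal legs has $\Lambda=n$, and its index tends to infinity with $n$ by (3.1). The power $2$ in (3.1) therefore cannot be lowered.

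**Covering dimension does not suffice.** Lemma B.1 below, applied to the multiples of $\theta$, shows that a metric space with $D<\infty$ is doubling: each ball is covered by boundedly many balls of half its radius. The converse fails. The infinite binary tree whose edges of generation $n$ have length $(2/3)^n$ is bounded and doubling. Its total length is infinite, so Proposition 4.1, applied to finite subtrees, gives $\delta^*=\infty$.

**Both bivariate models are needed.** For $\theta=(x-y)^2$ on the line, the spectral densities show that $K_s\preceq\sqrt2K_{2s}$ and that no reverse inequality holds. For the norm distance on an infinite-dimensional Hilbert space, the spectral densities on finite-dimensional subspaces give $K_{2s}\preceq2K_s$ and $D=\infty$.

## 5 Discussion

The range index plays the role of the dimension for the two Gneiting classes. Checking that it is finite only requires comparing exponential kernels with real ranges, up to constants. Compactly supported, sign-changing, space-time and multivariate models then follow.

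The results have three limitations. First, Theorem 3.1 treats the two signs of $\beta$ together. It does not characterize either sign alone, and in particular it does not recover Gneiting's theorem for the squared Euclidean distance, where $D=\infty$. Second, the exponents are universal and the constants have not been optimized, so a particular domain or temporal function may allow much smaller ones. Third, we do not know whether the logarithm in (3.1) is needed.

## Appendices

### A Background on Positive Definite Kernels

We use the following classical facts (Schoenberg, 1938; Aronszajn, 1950; Berg, Christensen and Ressel, 1984).

**(F1)** Products of valid kernels are valid. So multiplication by a valid kernel preserves $\preceq$. Also, $\pm A\preceq P$ and $\pm B\preceq Q$ imply $\pm AB\preceq PQ$, as one sees by expanding $(P+A)(Q\pm B)+(P-A)(Q\mp B)$.

**(F2)** If $\psi$ is conditionally negative definite, then $e^{-s\psi}$ is valid for $s\ge0$. If moreover $\psi>0$, then $\psi^{-a}$ is valid for $a\ge0$, and $\psi^a$ is conditionally negative definite for $0\le a\le1$. A variogram on a finite set is the squared distance between the images of its points in some Euclidean space. Gaussian kernels on distinct points of a Euclidean space are strictly positive definite.

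**(F3)** A completely monotone function that is continuous on $[0,\infty)$ is a mixture of the functions $e^{-sr}$, $s\ge0$, with respect to a finite positive measure. If $n=2\nu+2\ge3$ and $\varphi(|h|)$ is a continuous covariance on $\mathbb R^n$, then $\varphi(\sqrt r)$ is such a mixture of the functions $\mathcal B_\nu(sr)$. Each $\mathcal B_\nu(s|h|^2)$ is itself a covariance on $\mathbb R^n$.

**(F4)** The squared reproducing kernel norm $|f|_K^2$ is the least $a$ such that $|\sum_x\mu(x)f(x)|^2\le aK[\mu]$ for all $\mu$. One has $K\preceq aK'$ if and only if $|f|_{K'}^2\le a|f|_K^2$ for all $f$.

We also need two Laplace transforms. For $r\ge0$ and $\operatorname{Re}\zeta>0$, direct integration gives
$$\begin{aligned}\Gamma(\nu+1)\,\zeta^{-\nu-1}e^{-r\zeta}&=\int_0^\infty e^{-\zeta\xi}\xi^\nu\mathcal A_\nu(\nu r/\xi)\,d\xi,\\ \Gamma(\nu+1)\,\zeta^{-\nu-1}e^{-r/\zeta}&=\int_0^\infty e^{-\zeta\xi}\xi^\nu\mathcal B_\nu(r\xi/\nu)\,d\xi.\end{aligned}\tag{A.1}$$

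### B Proof of Theorem 3.2

Restrict to the support of $\mu$ and identify points with $\theta(x,y)=0$. By (F2), we may assume that $X$ is a finite subset of a Euclidean space $H$ and that $\theta(x,y)=|x-y|^2$. The constants $C$ will not depend on $X$ or on $\dim H$.

For $s>0$, the formula $\|\mu\|_s^2=K_s[\mu]$ defines a Hilbert norm on $\mathbb C^X$. Write $\|\cdot\|=\|\cdot\|_1$. For a function $f$ on $X$, let $\|f\|_{\rm op}$ be the norm of the map $\mu\mapsto f\mu$ with respect to $\|\cdot\|$.

For $c\in H$ and $a\ge0$, we have
$$K_a(x,y)=e^{-a|x-c|^2}e^{-a|y-c|^2}e^{2a\langle x-c,y-c\rangle}\succeq e^{-a|x-c|^2}e^{-a|y-c|^2}.$$
Multiplying by $K_1$ and using (3.2) gives
$$\big\|e^{-a|\cdot-c|^2}\big\|_{\rm op}\le\{2(1+a)\}^{L/2}.\tag{B.1}$$

Fix a maximal family $\{x_j\}\subset X$ with $\theta(x_i,x_j)\ge L$ for $i\ne j$. Every $x\in X$ then satisfies $\theta(x,x_j)<L$ for some $j$. Put $e_j=e^{-\theta(\cdot,x_j)}$. We need five lemmas.

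**Lemma B.1.** *For $x\in X$ and $R\ge1$, at most $(20e^5R^2)^L$ indices $j$ satisfy $\theta(x,x_j)\le RL$. Consequently, for $0<\eta\le1$,*
$$\sum_j\Big(1+\frac{\theta(x,x_j)}L\Big)^{2L}e^{-\eta\theta(x,x_j)}\le(C/\eta)^{5L},\tag{B.2}$$
*and, for every $\mu$,*
$$\sum_j\|e_j\mu\|^2\le e^{CL}\|\mu\|^2.\tag{B.3}$$

*Proof.* Suppose that there are $n$ such indices, and let $\pi$ be the uniform probability on the corresponding points. Between any two of these points, $\theta\le4RL$. Hence
$$e^{-4L}\le K_{1/R}[\pi]\le(20R^2)^LK_{10R}[\pi]\le(20R^2)^L(n^{-1}+e^{-10RL}).$$
Since $20R^2e^{-10R}\le e^{-5}$ and $e^{-4L}-e^{-5L}\ge e^{-5L}$, the bound on $n$ follows.

Split the sum in (B.2) into the shells $(R-1)L\le\theta<RL$, for $R=1,2,\dots$ It is at most
$$\sum_R\{CR^4e^{-\eta(R-1)}\}^L\le\Big\{\sum_RCR^4e^{-\eta(R-1)}\Big\}^L\le(C/\eta)^{5L}.$$

By (B.2), the Gram matrix $(K_1(x_i,x_j))$ has row sums, and hence norm, at most $e^{CL}$. Therefore $\sum_je_j(x)e_j(y)\preceq e^{CL}K_1(x,y)$. Multiplying by $K_1$ and using (3.2) gives (B.3). ∎

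We now enlarge the embedding so that certain Gaussian functions become linear. Let $k\ge4L$ be an integer. It will be fixed in Lemma B.4, and until then no constant depends on it. Choose vectors $\phi(x)$ with $\langle\phi(x),\phi(y)\rangle=K_{1/k}(x,y)$, and set $\Phi(x)=(x,\sqrt k\,\phi(x))$. These points lie in a Euclidean space $H'\supset H$, and
$$\theta(x,y)\le|\Phi(x)-\Phi(y)|^2=\theta(x,y)+2k\{1-e^{-\theta(x,y)/k}\}\le3\theta(x,y).\tag{B.4}$$
For $c\in X$, let $v_c=(0,\phi(c)/\sqrt k)$. Then
$$q_c(x):=e^{-\theta(x,c)/k}=\langle v_c,\Phi(x)\rangle,\qquad|v_c|^2=1/k.\tag{B.5}$$
Let $N_t(x,y)=\exp\{-t|\Phi(x)-\Phi(y)|^2\}$.

**Lemma B.2.** *For $t\ge1$, we have $e^{-5L}K_t\preceq N_t\preceq e^{5L}K_t$. Hence*
$$N_{t'}\preceq e^{12L}N_t\qquad\text{if }t,t'\ge1\text{ and }\kappa(t,t')\le3.\tag{B.6}$$

*Proof.* By (B.4), $N_t=\mathbb E K_{t+P/k}$, where $P$ is a Poisson variable with mean $2kt$. By (3.2), $V^{-1}K_t\preceq K_{t+P/k}\preceq VK_t$, where $V=2^L\{1+P/(kt)\}^L$. With $a=L/(kt)\le1$,
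$$\mathbb EV\le2^L\,\mathbb Ee^{aP}=2^Le^{2kt(e^a-1)}\le2^Le^{4L}\le e^{5L}.$$
Also $\mathbb EV^{-1}\ge1/\mathbb EV$. This proves the first claim, and (B.6) follows because $6^Le^{10L}\le e^{12L}$. ∎

**Lemma B.3.** *For every $v\in H'$, we have $\|e^{i\langle v,\Phi\rangle}\|_{\rm op}\le e^{CL}(1+|v|^2/L)^L$.*

*Proof.* Write $v=|v|u$ with $|u|=1$, and let $\ell=\langle u,\Phi\rangle$. For $\mu\ne0$ and $t\ge1$, define
$$n_t(\tau;\mu)=\log\frac{N_t[e^{i\tau\ell}\mu]}{N_t[\mu]},\qquad m_t=\sup_{\mu\ne0}\partial_\tau n_t(0;\mu).$$
Since $\partial_\tau n_t(\tau;\mu)=\partial_\tau n_t(0;e^{i\tau\ell}\mu)$, we have $n_t(\tau;\mu)\le m_t\tau$ for $\tau\ge0$.

The kernel $N_t$ is the product of $e^{-t(\ell(x)-\ell(y))^2}$ and a valid kernel. Writing the first factor as a Fourier integral gives
$$N_t[e^{i\tau\ell}\mu]=\int_{\mathbb R}h(\omega)\,e^{-(\omega-\tau)^2/(4t)}\,d\omega,$$
with $h\ge0$ bounded and independent of $\tau$. So $n_t(\tau;\mu)+\tau^2/(4t)$ is the logarithm of a Laplace transform, and is convex in $\tau$. Together with (B.6), this gives, for $\tau>0$,
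$$\tau\,\partial_\tau n_t(0;\mu)-\frac{\tau^2}{4t}\le n_t(\tau;\mu)\le n_{2t}(\tau;\mu)+24L\le m_{2t}\tau+24L.$$
Taking the supremum over $\mu$ and optimizing over $\tau$ yields $m_t\le m_{2t}+\sqrt{24L/t}$.

Because $X$ is finite, the matrix $N_t$ tends to the identity as $t\to\infty$, and the matrix $(\ell(x)-\ell(y))N_t(x,y)$ tends to zero. Thus $m_t\to0$. Summing over $t,2t,4t,\dots$ gives $m_t\le17\sqrt{L/t}$.

For $t=1+|v|^2/L$, we obtain $N_t[e^{i\langle v,\Phi\rangle}\mu]\le e^{17L}N_t[\mu]$. Lemma B.2 and (3.2) then give $\|e^{i\langle v,\Phi\rangle}\mu\|^2\le e^{27L}(2t)^{2L}\|\mu\|^2$. ∎

The next lemma is the localization step. It is a converse to (B.3).

**Lemma B.4.** *For every $\mu$, we have $\|\mu\|^2\le e^{CL}\sum_j\|e_j^4\mu\|^2$.*

*Proof.* Fix $\mu\neq0$.

*Step 1: probability densities attached to $\mu$.* Let $\gamma_a$ be the centred Gaussian density on $H'$ with covariance $aI$. Put
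$$m_{xy}=\tfrac12\{\Phi(x)+\Phi(y)\},\qquad\mu_{t,w}(x)=\gamma_{1/(4t)}(w-\Phi(x))^{1/2}\mu(x),\quad w\in H'.$$
The parallelogram law gives
$$N_s[\mu_{t,w}]=\sum_{x,y}\mu(x)\overline{\mu(y)}\,N_{s+t/2}(x,y)\,\gamma_{1/(4t)}(w-m_{xy}).\tag{B.7}$$
In particular, $\int N_s[\mu_{t,w}]\,dw=N_{s+t/2}[\mu]$. So
$$p_t(w)=\frac{N_{t/2}[\mu_{t,w}]}{N_t[\mu]}$$
is a strictly positive probability density. By (B.7),
$$(p_{2t}*\gamma_{1/(8t)})(w)=\frac{N_{3t/2}[\mu_{t,w}]}{N_{2t}[\mu]}.$$
Applying (B.6) to both numerator and denominator, we find
$$p_t\le e^{24L}\,p_{2t}*\gamma_{1/(8t)},\qquad t\ge2.\tag{B.8}$$

*Step 2: a Markov chain that converges to a point of $X$.* Let $t_0\ge11$, to be chosen. Put
$$t_n=2^nt_0,\qquad\gamma^{(n)}=\gamma_{1/(8t_n)},\qquad\tilde p_n=p_{t_{n+1}}*\gamma^{(n)}.$$
Let $W_0$ have density $\tilde p_0$. Given $W_n=w$, let $W_{n+1}$ have density
$$w'\mapsto p_{t_{n+1}}(w')\,\gamma^{(n)}(w-w')/\tilde p_n(w).$$
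Set $\Delta_n=W_n-W_{n+1}$. By induction using (B.8), the density of $W_n$ is at most $e^{24Ln}\tilde p_n$, and the density of $(\Delta_n,W_{n+1})$ is at most $e^{24Ln}\,\gamma^{(n)}\otimes p_{t_{n+1}}$.

For $t\ge1$ we have $p_t(w)\le A\sum_x\gamma_{1/(4t)}(w-\Phi(x))$, with $A$ independent of $t$. This holds because $N_{t/2}[\mu_{t,w}]\le|X|\sum_x|\mu_{t,w}(x)|^2$ and $\inf_{t\ge1}N_t[\mu]>0$. Gaussian tail bounds now show that the events
$$|\Delta_n|>2^{-n/4},\qquad\operatorname{dist}(W_{n+1},\Phi(X))>2^{-n/4}$$
have summable probabilities. Hence $W_n\to\Phi(Y)$ almost surely, for a random point $Y\in X$, and
$$W_0=\Phi(Y)+\sum_{n\ge0}\Delta_n.$$
The point $Y$ is a function of $(W_{n+1},W_{n+2},\dots)$. By the Markov property, there is a probability $\pi_n$ on $X$ such that
$$\operatorname{Law}(\Delta_n,Y)\le e^{24Ln}\,\gamma^{(n)}\otimes\pi_n.\tag{B.9}$$

*Step 3: the starting point locates $Y$.* Let $j(w)$ be the first index that minimizes $|w-\Phi(x_j)|$. Put $J=j(W_0)$ and $\Theta=\mathbb E\,\theta(Y,x_J)$, which is finite.

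Let $u_j(y)$ be any deterministic vectors of norm at most one, indexed by $j$ and $y\in X$. A standard normal variable $Z$ satisfies $\mathbb Ee^{Z^2/4}=\sqrt2$. Bounding the term with index $J$ by the sum over all $j$, and using (B.9) and (B.2), we get
$$\mathbb E\exp\big\{2t_n\langle u_J(Y),\Delta_n\rangle^2-\theta(Y,x_J)\big\}\le\sqrt2\,e^{24Ln}\max_y\sum_je^{-\theta(y,x_j)}\le e^{CL(n+1)}.$$
Jensen's inequality gives $2t_n\mathbb E\langle u_J(Y),\Delta_n\rangle^2\le CL(n+1)+\Theta$. Therefore
$$\sum_{n\ge0}\big(\mathbb E\langle u_J(Y),\Delta_n\rangle^2\big)^{1/2}\le C\sqrt{(L+\Theta)/t_0},\tag{B.10}$$
where $C$ depends on neither $t_0$ nor $k$.

For each $y\in X$, choose $i(y)$ with $\theta(y,x_{i(y)})<L$. Let $u_j(y)$ be the unit vector in the direction of $\Phi(x_j)-\Phi(x_{i(y)})$, or zero if $j=i(y)$. Write $I=i(Y)$. Since $W_0$ is at least as close to $\Phi(x_J)$ as to $\Phi(x_I)$,
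$$|\Phi(x_J)-\Phi(x_I)|\le2\langle u_J(Y),W_0-\Phi(x_I)\rangle\le2\sqrt{3L}+2\sum_n|\langle u_J(Y),\Delta_n\rangle|.$$
With (B.4) and (B.10), this gives $\sqrt\Theta\le5\sqrt L+C\sqrt{(L+\Theta)/t_0}$. We fix $t_0$ as a sufficiently large absolute constant and conclude that $\Theta\le CL$.

Now write $v_j=v_{x_j}$ and $q_j=q_{x_j}$, and apply (B.10) with $u_j=\sqrt k\,v_j$. We have
$$2W_1-W_0=\Phi(Y)-\Delta_0+\sum_{n\ge1}\Delta_n,\qquad\langle v_J,\Phi(Y)\rangle\ge1-\theta(Y,x_J)/k.$$
Hence
$$\mathbb E\langle v_J,2W_1-W_0\rangle\ge1-\frac{CL}k-C\sqrt{\frac Lk}\ge\frac12,\tag{B.11}$$
provided that $k=k_0L$ with $k_0\ge4$ a sufficiently large absolute integer. We fix this $k$ from now on.

*Step 4: from the first power of $q_j$ to a high power.* Put $s=3t_0/2$ and $\mu_w=\mu_{t_0,w}$, and define
$$r_n=\frac1{N_{2t_0}[\mu]}\int N_s\big[q_{j(w)}^n\mu_w\big]\,dw,\qquad n\ge0.$$
Then $r_0=1$. The pair $(W_0,W_1)$ has density $p_{2t_0}(w')\gamma^{(0)}(w-w')$, and for every $m\in H'$,
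$$\int(2w'-w)\,\gamma^{(0)}(w'-m)\,\gamma^{(0)}(w-w')\,dw'=m\,\gamma_{1/(4t_0)}(w-m).$$
Also $\langle v_j,m_{xy}\rangle=\{q_j(x)+q_j(y)\}/2$. Expanding $p_{2t_0}$ by (B.7), we obtain
$$\mathbb E\langle v_J,2W_1-W_0\rangle=\frac1{N_{2t_0}[\mu]}\int\operatorname{Re}N_s[q_{j(w)}\mu_w,\mu_w]\,dw.$$
By (B.11) and the Cauchy–Schwarz inequality, $r_1\ge1/4$.

By (B.5), $\ell_j=\sqrt k\,q_j$ is the coordinate of $\Phi$ along a unit vector. Hence
$$N_s(x,y)=\sum_{p\ge0}\frac{(2s)^p}{p!}\ell_j(x)^p\ell_j(y)^pR_j(x,y)$$
for a valid kernel $R_j$. Since $r_0=1$, we can define an integer-valued random variable $Q$ by
$$\mathbb P(Q=p)=\frac{(2s)^p}{p!\,N_{2t_0}[\mu]}\int R_{j(w)}\big[\ell_{j(w)}^p\mu_w\big]\,dw.$$
Shifting the summation index and applying Jensen's inequality, we get, for $n\ge1$,
$$r_n=\frac{\mathbb E\{Q(Q-1)\cdots(Q-n+1)\}}{(2sk)^n}\ge\frac{\mathbb E(Q-n)_+^n}{(2sk)^n}\ge\Big(r_1-\frac n{2sk}\Big)_+^n.$$
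As $s\ge16$, this gives $r_{4k}\ge8^{-4k}$. Finally, $q_j^{4k}=e_j^4$, so
$$8^{-4k}N_{2t_0}[\mu]\le\sum_j\int N_s[e_j^4\mu_w]\,dw=\sum_jN_{2t_0}[e_j^4\mu].$$
Both $t_0$ and $k/L$ are absolute constants. The lemma follows from Lemma B.2 and (3.2). ∎

**Lemma B.5.** *For $c\in X$ and $-1\le b\le1$, we have $\|e^{-(1+ib)\theta(\cdot,c)}\|_{\rm op}\le e^{CL}$.*

*Proof.* Put $q=q_c$ and $a=k(1+ib)$, with $k=k_0L$. By Laplace inversion,
$$e^{-(1+ib)\theta(\cdot,c)}=q^a=\frac{\Gamma(a+1)}{2\pi}\int_{\mathbb R}e^{kq}\,e^{i\tau q}\,(k+i\tau)^{-a-1}\,d\tau.$$
By (B.1), $\|q^n\|_{\rm op}\le2^Le^n$, so $\|e^{kq}\|_{\rm op}\le2^Le^{ek}\le e^{CL}$. By (B.5) and Lemma B.3, $\|e^{i\tau q}\|_{\rm op}\le e^{CL}(1+\tau^2/k^2)^L$. Moreover,
$$|\Gamma(a+1)|\le k!,\qquad|(k+i\tau)^{-a-1}|\le e^{\pi k/2}|k+i\tau|^{-k-1}.$$
Since $k\ge4L$, it follows that
$$\|q^a\|_{\rm op}\le e^{CL}\frac{k!}{k^k}\int_{\mathbb R}(1+u^2)^{L-(k+1)/2}\,du\le e^{CL}.\qquad∎$$

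**Proof of Theorem 3.2.** Hypothesis (3.2) is unchanged when $\theta$ is multiplied by a positive constant. So we may assume from the outset that $|z|=1$. Put $\eta=\operatorname{Re}z/2$ and $\zeta=z-\eta=\eta+ib$. Then $0<\eta\le1/2$ and $|\zeta|\le1$.

By Lemma B.4, the map $\mu\mapsto(e_j^4\mu)_j$ has a left inverse of norm at most $e^{CL}$. So there are linear operators $S_j$, each of norm at most $e^{CL}$, with $\mu=\sum_jS_j(e_j^4\mu)$ for all $\mu$. Define kernels $M_{ij}$ by $M_{ij}[\mu,\mu']=K_\eta[S_i\mu,S_j\mu']$. By (3.2),
$$|M_{ij}[\mu,\mu']|\le e^{CL}\eta^{-L}\|\mu\|\,\|\mu'\|.$$
Since $K_z=K_\eta K_\zeta$,
$$K_z(x,y)=\sum_{i,j}M_{ij}(x,y)\,e_i(x)^4e_j(y)^4\,e^{-\zeta\theta(x,y)}.\tag{B.12}$$

Fix $i$ and $j$. Put $h=x_i-x_j$, $\hat x=x-x_i$ and $\hat y=y-x_j$. With multi-indices $\alpha$,
$$e^{-\zeta\theta(x,y)}=e^{-\zeta|h|^2}\,e^{-\zeta(2\langle h,\hat x\rangle+|\hat x|^2)}\,e^{-\zeta(-2\langle h,\hat y\rangle+|\hat y|^2)}\sum_\alpha\frac{(2\zeta)^{|\alpha|}}{\alpha!}\hat x^\alpha\hat y^\alpha.$$
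For every $\mu'$, summing the exponential series gives
$$\sum_\alpha\frac{2^{|\alpha|}}{\alpha!}\|\hat x^\alpha\mu'\|^2=\big\|e^{|\hat x|^2}\mu'\big\|_2^2\le4^L\big\|e^{|\hat x|^2}\mu'\big\|^2.$$
By the Cauchy–Schwarz inequality in $\alpha$, the term $(i,j)$ of (B.12) therefore contributes to $|K_z[\mu]|$ at most
$$e^{CL}\eta^{-L}e^{-\eta|h|^2}\,\|f\|_{\rm op}\|\tilde f\|_{\rm op}\,\|e_i\mu\|\,\|e_j\mu\|.$$
Here $f=\exp\{-2\zeta\langle h,\hat x\rangle-(2+\zeta)|\hat x|^2\}$, and $\tilde f$ is the same expression with $(\hat y,-h,\bar\zeta)$ in place of $(\hat x,h,\zeta)$.

Completing the square,
$$f=e^{\eta^2|h|^2/(1+\eta)}\cdot e^{-(1+\eta)|\hat x+\eta h/(1+\eta)|^2}\cdot e^{-(1+ib)|\hat x|^2}\cdot e^{-2ib\langle h,\hat x\rangle}.$$
The first factor is at most $e^{\eta|h|^2/3}$. The other three are controlled by (B.1), Lemma B.5 and Lemma B.3, respectively. Hence
$$\|f\|_{\rm op},\ \|\tilde f\|_{\rm op}\le e^{CL}e^{\eta|h|^2/3}(1+|h|^2/L)^L.$$
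Summing over $i$ and $j$,
$$|K_z[\mu]|\le e^{CL}\eta^{-L}\sum_{i,j}\Big(1+\frac{\theta(x_i,x_j)}L\Big)^{2L}e^{-\eta\theta(x_i,x_j)/3}\,\|e_i\mu\|\,\|e_j\mu\|.$$
By (B.2), the symmetric matrix in this sum has row sums at most $(C/\eta)^{5L}$. With (B.3), we conclude that $|K_z[\mu]|\le(C/\eta)^{6L}\|\mu\|^2$. ∎

### C Proof of Theorem 3.3

After rescaling $\theta$, we may take $s=1$. Fix $\mu$ and put $F(z)=K_z[\mu]$, an entire function. If $F(1)=0$, then $F\equiv0$ by (2.3), and the claim for this $\mu$ follows from (C.4) below. So assume that $F(1)=1$. Theorem 3.2 applies with $L=\lceil D\rceil\le2D$.

*A bound near $z=1$.* We use the usual derivative estimate for analytic semigroups. By the definition of $D$, we have $\pm\theta K_{1/n}\preceq nDK_{1/n}$. By (F1), $\pm\theta^nK_1\preceq(nD)^nK_1$. Thus $|F^{(n)}(1)|\le(nD)^n\le n!\,(eD)^n$, and
$$|F(z)-1|\le2eD|z-1|\qquad\text{if }|z-1|\le\tau_0:=1/(2eD).\tag{C.1}$$

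*A bound in a sector.* Consider the subharmonic function $\log|F(e^{iw})|$ on the half-disc $\operatorname{Re}w\ge0$, $|w|\le1$. On the diameter it is at most $D|w|$, by (2.3). On the arc it is at most $CD$, by Theorem 3.2 and (2.3).

The harmonic function $-\frac2\pi\operatorname{Re}(w\log w)$ equals $|w|$ on the diameter and is nonnegative on the arc. The bounded harmonic function $\frac4\pi\operatorname{Re}\arctan w$ equals $0$ on the diameter and $1$ on the arc, apart from the two corners. The maximum principle therefore gives $\log|F(e^{i\omega})|\le CD\,\omega\log(e/\omega)$ for $0<\omega<1$. By scaling and conjugation,
$$|F(re^{\pm i\omega})|\le\exp\{CD\,\omega\log(e/\omega)\}\,F(r),\qquad r>0,\quad0<\omega<1.\tag{C.2}$$

*A bound on two contours.* For real $\tau$, let $z_\tau$ be either $1+i\tau$ or $1/(1+i\tau)$. In both cases,
$$|z_\tau-1|\le|\tau|,\qquad|\arg z_\tau|=\arctan|\tau|,\qquad F(|z_\tau|)\le(1+\tau^2)^{D/2}.$$
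For $\tau_0\le|\tau|\le1$, we use (C.2) and the inequalities
$$|\tau|\le2eD\tau^2\le4eD\log(1+\tau^2),\qquad\log(e/|\tau|)\le C\log(2D).$$
For $|\tau|\ge1$, we use Theorem 3.2. Together they give
$$|F(z_\tau)|\le(1+\tau^2)^M\quad\text{for }|\tau|\ge\tau_0,\qquad\text{where }M=CD^2\log(2D).$$
Combining this with (C.1), we obtain, for all real $\tau$,
$$|F(z_\tau)-1|\le4eD\,|\tau|\,(1+\tau^2)^M.\tag{C.3}$$

*Inversion.* Invert (A.1) along the line $\zeta=1+i\tau$ and evaluate at $\xi=\nu$. This gives
$$W(r)=\int_{\mathbb R}w_\nu(\tau)\,e^{-rz_\tau}\,d\tau,\qquad w_\nu(\tau)=\frac{\Gamma(\nu+1)\,e^{\nu(1+i\tau)}}{2\pi\nu^\nu(1+i\tau)^{\nu+1}},\tag{C.4}$$
with $z_\tau=1+i\tau$ for $W=\mathcal A_\nu$, and $z_\tau=1/(1+i\tau)$ for $W=\mathcal B_\nu$. Setting $r=0$ shows that $\int w_\nu=1$. Stirling's formula gives $|w_\nu(\tau)|\le\sqrt\nu\,(1+\tau^2)^{-(\nu+1)/2}$ for $\nu\ge1$. If $\nu\ge4M+2$, then (C.3) yields
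$$|W(\theta)[\mu]-1|\le4eD\sqrt\nu\int_{\mathbb R}|\tau|(1+\tau^2)^{M-(\nu+1)/2}d\tau=\frac{4eD\sqrt\nu}{(\nu-1)/2-M}\le\frac{44D}{\sqrt\nu}.$$
A sufficiently large $C_0$ ensures both $\nu\ge4M+2$ and $\varepsilon\le1/2$. ∎

### D Proofs of Theorems 3.1 and 3.4

We first record a scale mixture lemma.

**Lemma D.1.** *Let $\nu>0$, and let $W=\mathcal A_\nu$ or $W=\mathcal B_\nu$. Suppose that $[\rho_{ij}W(s\theta/c_{ij})]_{i,j=1}^m$ is valid on $X\times\{1,\dots,m\}$ for every $s>0$. Then the kernels $G_{ij}$ of Theorem 3.4 form a covariance for every $\delta\ge\nu+1$. Here $-1\le\beta\le0$ if $W=\mathcal A_\nu$, and $0\le\beta\le1$ if $W=\mathcal B_\nu$.*

*Proof.* By (F3), it suffices to take $g(r)=e^{-sr}$, the case $s=0$ being a limit. Suppose first that $|\beta|=1$ and $\delta=\nu+1$. Use (A.1) with $\zeta=\psi$ and $r=s\theta/c_{ij}$. It expresses $[G_{ij}]$ as a positive mixture of products of $e^{-\xi\psi}$ with valid spatial kernels, so (F1) and (F2) apply. In general, apply this case to $\psi^{|\beta|}$ and multiply by the valid kernel $\psi^{-\{\delta-|\beta|(\nu+1)\}}$. ∎

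**Proof of Theorem 3.1.**

*4 implies 5.* Take an integer $\nu$ as in Theorem 3.3 and put $n=2\nu+2$. Then $\mathcal A_n(s\theta)$ and $\mathcal B_\nu(s\theta)$ are valid for all $s>0$. Now use (F3).

*5 implies 1.* By (F3), $\mathcal B_{n/2-1}(s\theta)$ is valid for all $s>0$, and so is $\mathcal A_n(s\theta)$. Lemma D.1 with $m=1$ gives $\delta^*\le n+1$. With the preceding choice of $n$, this also proves the upper bound in (3.1).

*1 implies 2.* This is immediate.

*2 implies 4.* Let $F(s)=K_s[\mu]$. For $\beta=\pm1$, the function
$$u\mapsto(1+|u|)^{-\delta}F\big(s(1+|u|)^{-\beta}\big)$$
is positive definite on $\mathbb R$, so it is largest at $u=0$. This is (2.3) with exponent $\delta$. Hence $D\le\delta$, which also proves the lower bound in (3.1).

*3 and 4 are equivalent.* For a valid kernel $A$, the quadratic form of $\begin{pmatrix}A&\rho A\\ \rho A&B\end{pmatrix}$ at $(\mu_1,\mu_2)$ is
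$$A[\mu_1+\rho\mu_2]+(B-\rho^2A)[\mu_2].$$
It is nonnegative for all $(\mu_1,\mu_2)$ exactly when $\rho^2A\preceq B$. So condition 3 says that
$$\rho^2K_s\preceq K_{\lambda s}\preceq\rho^{-2}K_s,\qquad s>0.\tag{D.1}$$
If $D<\infty$, this holds with $\rho^2=\lambda^{-D}$.

Conversely, assume (D.1). For $s<s'\le\lambda s$, put $u=(s'-s)/(\lambda-1)\in(0,s]$. Apply (D.1) at scale $u$ and multiply by $K_{s-u}$. This gives $\rho^2K_s\preceq K_{s'}\preceq\rho^{-2}K_s$. By iteration, (3.2) holds for some integer $L$.

Theorem 3.2 and (3.2) now give $|F(z)|\le e^{CL}F(s)$ on the circle $|z-s|=s/2$. By Cauchy's estimate, $|sF'(s)|\le2e^{CL}F(s)$ for all $s$ and $\mu$. Hence $D<\infty$. ∎

**Proof of Theorem 3.4.** Let $W$ be $\mathcal A_\nu$ or $\mathcal B_\nu$. Fix $s>0$ and put $W_{ij}=W(s\theta/c_{ij})$. By Theorem 3.3, each $W_{ij}$ is valid, so
$$2|W_{ij}[\mu_i,\mu_j]|\le W_{ij}[\mu_i]+W_{ij}[\mu_j].$$
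By Theorem 3.3 and (2.3),
$$W_{ii}\succeq(1-\varepsilon)K_{s/c_{ii}},\qquad W_{ij}\preceq(1+\varepsilon)\,\kappa(c_{ii},c_{ij})^DK_{s/c_{ii}}.$$
Therefore, by (3.3),
$$\sum_{i,j}\rho_{ij}W_{ij}[\mu_i,\mu_j]\ge\sum_i\Big\{1-\varepsilon-(1+\varepsilon)\sum_{j\ne i}|\rho_{ij}|\kappa(c_{ii},c_{ij})^D\Big\}K_{s/c_{ii}}[\mu_i]\ge0.$$
Lemma D.1 completes the proof. ∎
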